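# One Sensor and One Free Response Determine a Generic Parabolic System with Reaction Order Greater Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based control of parabolic systems relies on spatially resolved data from a trajectory that excites all relevant modes. This paper shows that a nonlinear reaction can remove both requirements, as far as uniqueness from exact data is concerned. The systems are $\dot x=\rho(z)\Delta x-x^qh(x)$ with Neumann conditions on a bounded Lipschitz domain, where $q>1$ and $h$ is analytic and positive. They are called regular if three spectral conditions hold. For every domain and every such reaction, this is the case for Baire-generic $\rho$. Among regular systems, the infinite sample sequence of one scalar sensor determines the domain, the diffusivity, the reaction, the sensor and the initial state, up to a similarity (a conformal map in dimension two). The initial state may be any positive nonconstant continuous function, and the sensor any measure of mass one. Moreover, the snapshots of every such trajectory span a dense subspace. The proof extracts the mode couplings from the branch points of the Koopman resolvent.

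## I. Introduction

**Background and Motivation.** The Koopman approach to PDEs replaces modelling by a spectral analysis of trajectories [3]. Deutscher [1] showed that a linear parabolic system can be stabilized using finitely many Koopman eigenvalues and modes, computed from one free response by Krylov dynamic mode decomposition (DMD). The sensors have to resolve the spatial profile of these modes, and each mode has to be present in the initial state. The extension to nonlinear systems, posed as a problem in [1], was taken up in [2] with full state data.

The same restrictions appear in inverse problems with passive measurements. For linear equations on an interval, uniqueness is known for initial states without vanishing Fourier coefficients [4] or under support conditions [5]. On closed manifolds, [6] uses generic initial states and an open observation set satisfying geometric conditions. The recent work [7] measures on an enclosing surface. For semilinear equations, [8] recovers the initial state from passive data and uses active measurements for the nonlinearity.

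It is also known that nonlinearity can help. Tzou [9] recovers a metric from nonlinear waves at one receiver, with freely chosen sources. Eigenvalues together with all triple products of eigenfunctions determine a manifold (see [10]), and [11] applies nonlinear mode couplings to Kac's drum problem. These works do not show that the couplings can be obtained from a single scalar record whose initial state is neither chosen nor generic.

**Contribution.** This paper treats reaction terms $-x^qh(x)$ with $q>1$ and analytic positive $h$, Neumann conditions, and positive nonconstant initial states. For the regular systems defined in Section II, it proves the following.

1. The samples of one free response at one scalar sensor determine the whole system among all regular systems, up to an unavoidable change of spatial coordinates (Theorem 3). Not even the dimension of the domain has to be known.
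2. Every such free response is cyclic, i.e., its snapshots span a dense subspace (Theorem 2). Thus nonconstancy replaces the excitation condition of [1, Lem. 2].
3. Regularity holds for a residual set of diffusivities on every bounded Lipschitz domain (Theorem 4).

No genericity is required of the initial state or the sensor. The sensor may lie on nodal sets or record only the spatial mean. The results concern exact data of infinite length, and no stability estimate is claimed.

The mechanism is the algebraic decay of the spatial mean, which turns poles of the Koopman resolvent [12] into branch points. The jump at a branch point continues analytically and has branch points of its own. Iterating these jumps reveals successive products of the dominant mode, and these reach every eigenfunction. The argument combines Carleman linearization with an idea from resurgence theory, namely that the singularities of a Borel transform generate new solutions (see [13], [14]).

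**Organization.** Section II states the problem, and Section III describes the free response for large times. Section IV derives the mode coupling identities, which are used for identification in Section V. Genericity is proved in Section VI. Section VII applies the results to an unstable system.

## II. Problem Formulation

**Parabolic System.** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain. Consider

$$\dot x=\rho(z)\Delta x+f(x),\qquad \partial_nx|_{\partial\Omega}=0,\qquad x(0)=x_0. \tag{1}$$

The functions $\rho,x_0\in C(\bar\Omega)$ are strictly positive, and $x_0$ is not constant. The reaction term is

$$f(x)=-x^qh(x),\qquad q>1, \tag{2}$$

where $h$ is positive on $[0,\max x_0]$ and real analytic on an open interval containing it. By comparison, the solution is global and positive, and it tends to zero.

A *sensor* is a finite real signed measure $c$ on $\bar\Omega$ with $c(1)=1$. This includes point evaluations and the local averages of [1]. For a sampling time $t_s>0$ and any $k_0$, the *output data* are

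$$y_k=c(x(kt_s)),\qquad k\ge k_0. \tag{3}$$

The tuple $(\Omega,\rho,f,c,x_0)$ is called an *experiment*. All its entries are unknown.

**Diffusion Operator.** Let $m$ be the probability measure proportional to $dz/\rho$. The Neumann realization $\mathcal A$ of $\rho\Delta$ is self-adjoint in $L_2(m)$. The eigenvalues of $-\mathcal A$ are $0=\mu_0<\mu_1\le\dots$, with real orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$

The following consequences of boundary regularity and Gaussian heat kernel bounds are used (see [15, Ch. 6], [16], [17]). The semigroup $e^{t\mathcal A}$ has a continuous kernel and is a positive contraction $C_0$-semigroup on $C(\bar\Omega)$. On this space it is holomorphic and uniformly bounded in each sector $|\arg t|\le\theta<\pi/2$. The $\phi_i$ are continuous and span a dense subspace of $C(\bar\Omega)$.

**Regular Systems.** Section III associates with $f$ a countable set $E_f\subset\mathbb R\setminus\{0\}$, which is empty if $h$ is constant. An experiment is *regular* if

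- **(R1)** $\mu_1,\mu_2,\dots$ are linearly independent over $\mathbb Q$, and hence simple;
- **(R2)** $\int\phi_a^2\phi_k\,dm\ne0$ for $1\le k<a$;
- **(R3)** $\mu_k-\mu_a-\mu_b\notin E_f$ for all $a,b,k\ge0$.

These conditions involve neither $c$ nor $x_0$.

**Identification Problem.** Decide how two experiments with the same data (3) are related. Quantities of the second experiment carry a tilde.

## III. Asymptotics of the Free Response

**Lemma 1 (Normal form).** *There is a spatially constant solution $X(t)>0$, $t\ge0$, such that $W=(x-X)/\dot X$ decays exponentially in $C(\bar\Omega)$. For large $R$, the function $X$ is bounded and holomorphic on the sector $S=\{|t|>R,\ |\arg t|<3\pi\}$ of the Riemann surface of the logarithm. For large $t$,*

$$\dot W=\mathcal AW+\sum_{p\ge2}g_p(t)W^p, \tag{4}$$

*where the $g_p$ depend only on $X$, are holomorphic on $S$, and satisfy $|g_p(t)|\le(C/|t|)^p$ and $g_2\not\equiv0$.*

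*Proof.* Let $X_0$ be the constant solution with $X_0(0)=\max x_0$. Put $\beta=1/(q-1)$ and $v=\beta X_0^{1-q}/h(0)$. Then
$$\frac{dt}{dv}=\frac{h(0)}{h\big((h(0)v/\beta)^{-\beta}\big)},$$
so $t(v)=v(1+o(1))$ as $|v|\to\infty$ with $|\arg v|<5\pi$. In logarithmic coordinates this is a uniformly small perturbation of the identity on a half-strip. By Rouché's theorem it can be inverted on a smaller half-strip. Hence every shift $X_0(t+T)$ is holomorphic on $S$ for large $R$, and equals $(h(0)t/\beta)^{-\beta}(1+o(1))$ there.

Write $x(z,t)=X_0(t+T(z,t))$. By comparison, the sets $T(\bar\Omega,t)$ are nested compact intervals in $[0,\infty)$. Choose a common point $T$ and set $X=X_0(\cdot+T)$. Then $\min x\le X\le\max x$.

For large $t$, $f$ is decreasing on the range of $x$. With $\bar x=\int x\,dm$, the energy estimate gives $\|x-\bar x\|_{L_2}=O(e^{-\mu_1t})$. The constant solution that equals $\bar x(t)$ at time $t$ differs from $x$ at time $t+1$ by at most $e^{\mathcal A}|x(t)-\bar x(t)|$. Thus the oscillation of $x$, and with it $\|x-X\|_\infty$, is $O(e^{-\mu_1t})$. Since $1/\dot X$ grows polynomially, $W$ decays exponentially.

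Substitution shows that the nonlinear term in the equation for $W$ is the part of order at least two in $\zeta$ of $f(X(1+\zeta))/f(X)$, evaluated at $\zeta=W\dot X/X$. As $|t|\to\infty$ in $S$, this quotient tends to $(1+\zeta)^q$ uniformly for $|\zeta|\le1/2$, and $t\dot X/X\to-\beta$. This proves (4) and the properties of $g_p$. ∎

Introduce the Borel transforms
$$\hat g_p(\omega)=\frac1{2\pi i}\int e^{\omega t}g_p(t)\,dt,\qquad|\arg\omega|<2\pi.$$
The contour consists of the rays $\arg t=-\arg\omega\pm3\pi/4$, joined by an arc of radius $\max(2R,1/|\omega|)$. These functions are holomorphic. Estimating the integral and applying Laplace inversion give

$$|\hat g_p(\omega)|\le C_p|\omega|e^{2R|\omega|},\qquad g_p(t)=\int_0^\infty e^{-\omega t}\hat g_p(\omega)\,d\omega\quad(t>2R). \tag{5}$$

Only the branch $-\pi/2<\arg\omega<3\pi/2$ is used. On it, $\hat g_p'$ is bounded near zero by Cauchy's estimate. Define
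$$E_f=\{\omega\in\mathbb R\setminus\{0\}:\hat g_2(\omega)=0\}.$$
This set is countable. It depends only on $f$, because a time shift of $X$ multiplies $\hat g_2$ by an exponential. For constant $h$, $g_2$ is a multiple of some $(t+T')^{-2}$ and $\hat g_2$ is a multiple of $\omega e^{-\omega T'}$, so $E_f=\emptyset$.

From now on, $K$ denotes either $\bar\Omega$ or the disjoint union of the closed domains of two experiments. In the second case, $\mathcal A$ and $W$ are defined componentwise. The next lemma is the classical Dirichlet quotient argument [18].

**Lemma 2 (Dominant mode).** *Let $D\not\equiv0$ be a real solution of $\dot D=\mathcal AD+V(t)D$ on $K$, where $\|V(t)\|_\infty\le Ce^{-\kappa t}$ and $\kappa>0$. Then there are an eigenfunction $\eta\neq0$ with $\mathcal A\eta=-\nu\eta$ and $\epsilon>0$ such that $D=e^{-\nu t}\eta+O(e^{-(\nu+\epsilon)t})$ in $C(K)$.*

*Proof.* Where $D\ne0$, put $e=D/\|D\|_{L_2}$ and $\Lambda=-\langle\mathcal Ae,e\rangle$. Then
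$$\dot\Lambda=-2\|(\mathcal A+\Lambda)e\|^2-2\langle Ve,(\mathcal A+\Lambda)e\rangle\le\tfrac12\|V\|_\infty^2.$$
Thus $\Lambda$ stays bounded, and $\|D\|_{L_2}$ is eventually bounded below by an exponential. Therefore $\nu=\sup\{a:\|D\|_\infty=O(e^{-at})\}$ is finite. Choose $2\epsilon<\kappa$ such that $(\nu,\nu+2\epsilon]$ contains no eigenvalue of $-\mathcal A$. Since $VD=O(e^{-(\nu+2\epsilon)t})$, variation of constants gives
$$D=\sum_{\lambda\le\nu}e^{-\lambda t}\eta_\lambda+O(e^{-(\nu+\epsilon)t}),\qquad\mathcal A\eta_\lambda=-\lambda\eta_\lambda.$$
By the definition of $\nu$, the only nonzero term is the one with $\lambda=\nu$. ∎

The function $\eta$ is called the *dominant mode* of $D$. The lemma applies to $W$, with $V=(f(x)-f(X))/(x-X)-f'(X)$, and likewise to the difference of two solutions with the same $X$. The dominant mode of $W$ is denoted by $\psi$ and its decay rate by $\mu>0$.

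**Lemma 3 (Sampled data).**

*(a) Two experiments with the same data have $X=\tilde X$ and $f=\tilde f$. Hence (4) holds on the union $K$ of their domains.*

*(b) Let $\ell$ be a bounded functional on $C(K)$, and let $W$ be a solution of (4) on $K$ that tends to zero. If $\ell W(kt_s)=0$ for all large $k$, then $\ell W(t)$ decays faster than every exponential.*

*Proof.* Take $t_s$ as the unit of time.

(a) The function $\delta=X-\tilde X$ is bounded and holomorphic on $S$, and $\delta(k)=O(e^{-\epsilon k})$ for some $\epsilon>0$. Apply Newton interpolation at $k+1,\dots,k+N$ and bound the remainder by Cauchy's estimate on discs of radius $k/2$. This gives
$$|\delta(t)|\le C2^Ne^{-\epsilon k}+C(2N/k)^N,\qquad t\in[k,k+1].$$
Taking for $N$ a small fixed fraction of $k$ shows that $\delta$ decays exponentially on the positive axis.

The map $t\mapsto t+4R^2/t$ sends $\{|t|>2R,\ \operatorname{Im}t>0\}$ onto the upper half-plane. The logarithm of the modulus of a nonzero bounded holomorphic function on that half-plane is integrable against $dt/(1+t^2)$ on the boundary. Hence $\delta=0$. Now $\dot X=f(X)$ and analyticity give $f=\tilde f$.

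(b) Fix $\alpha\in(1,2)$ and a large integer $t_1$. Consider the variation of constants formula for (4) along the rays of the sector $|\arg(t-t_1)|<\pi/(2\alpha)$. The semigroup is bounded there, and $W(t_1)$ is small. On the unit ball the nonlinearity has Lipschitz constant $O(|t|^{-2})$, whose integral along each ray is $O(1/t_1)$. By the contraction principle, $W$ has a bounded holomorphic extension to the sector.

Thus $\zeta\mapsto\ell W(t_1+\zeta^{1/\alpha})$ is bounded on the right half-plane and vanishes at $k^\alpha$ for $k\ge1$. Division by Blaschke factors yields, for $r\ge1$,
$$|\ell W(t_1+r)|\le C\prod_{k>r}\frac{k^\alpha-r^\alpha}{k^\alpha+r^\alpha}\le C\exp\Big(-2\sum_{k>r}(r/k)^\alpha\Big)\le Ce^{-r/(\alpha-1)}.$$
Since $\alpha$ can be arbitrarily close to one, the claim follows. ∎

## IV. Branch Points of the Koopman Resolvent

**Lifted Dynamics.** The tensor powers $W^{\otimes j}\in C(K^j)$ serve as observables. Let $\mathcal A_j$ generate the product semigroup on $C(K^j)$. This semigroup is compact and agrees with a self-adjoint semigroup on $L_2$. Hence $R_j(s)=(-s-\mathcal A_j)^{-1}$ is meromorphic, with simple poles in $[0,\infty)$. Near a real point $\sigma$,
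$$R_j(s)=\frac{\Pi_{j,\sigma}}{\sigma-s}+\text{a holomorphic function}.$$
Here $\Pi_{j,\sigma}$ is the spectral projection, which is zero if $\sigma$ is not an eigenvalue of $-\mathcal A_j$. Restriction to diagonals defines bounded operators $B_{j,p}:C(K^{j+p-1})\to C(K^j)$ with
$$B_{j,p}\,\xi^{\otimes(j+p-1)}=\sum_{i=1}^j\xi^{\otimes(i-1)}\otimes\xi^p\otimes\xi^{\otimes(j-i)}.$$
Write $B_j=B_{j,2}$ and $\Pi_\nu=\Pi_{1,\nu}$, and fix a real bounded functional $\ell$ on $C(K)$.

Given $\sigma\in\mathbb R$ and $v_j\in C(K^j)$, $1\le j\le k$, define $\Gamma_k=0$ and recursively

$$\Gamma_j(s)=R_j(s)\sum_{p=2}^{k-j+1}B_{j,p}\Big[\hat g_p(s-\sigma)v_{j+p-1}+\int_\sigma^s\hat g_p(s-u)\Gamma_{j+p-1}(u)\,du\Big], \tag{6}$$

with integration along segments. By induction, the brackets are $O(|s-\sigma|)$ and the $\Gamma_j$ are bounded near $\sigma$. They are holomorphic in the upper half-plane, and also near $\sigma$ for $-\pi/2<\arg(s-\sigma)<3\pi/2$. Call $(v_1,\dots,v_k)$ a *null chain at $\sigma$* if $\ell v_1=0$ and $\ell\Gamma_1=0$.

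A path is *monotone* if it avoids the poles of the resolvents, except possibly at its initial point, and its real part is strictly monotone. Along such a path, $s-u$ stays in the right or the left half-plane, where $\hat g_p$ is holomorphic. By Cauchy's theorem, recursions such as (6) therefore continue analytically along monotone paths, with the integrals taken along the path itself.

**Lemma 4 (Jump at a branch point).** *Let $D$ be an open disc with real centre $\sigma$ whose closure contains no pole of $R_1,\dots,R_k$ other than $\sigma$. Let $s_1$ be a real point of $\partial D$, and slit $D$ along the radius opposite to $s_1$. For bounded holomorphic functions $H_j$ on $D$, define $G_k,\dots,G_1$ on the slit disc by*

$$G_j(s)=R_j(s)\Big[H_j(s)+\sum_{p=2}^{k-j+1}B_{j,p}\int_{s_1}^s\hat g_p(s-u)G_{j+p-1}(u)\,du\Big]. \tag{7}$$

*If $\ell G_1$ extends holomorphically to $D$, then there is a null chain at $\sigma$ with $v_k=\Pi_{k,\sigma}H_k(\sigma)$.*

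*Proof.* Assume first that $s_1<\sigma$. Continuation along monotone paths gives boundary values on both sides of the slit, away from $\sigma$. The first step is to show that, for suitable vectors $v_j$,

$$G_j(s)=\frac{v_j}{\sigma-s}+O\big(\big|\log|s-\sigma|\big|\big),\qquad s\to\sigma. \tag{8}$$

This is clear for $j=k$, with the stated $v_k$. Suppose that it holds for all indices above $j$. Each point $s$ near $\sigma$ can be reached by a monotone broken line on which $\int|du|/|u-\sigma|=O(|\log|s-\sigma||)$. If $\operatorname{Re}s>\sigma$, let this line pass through $\sigma\pm i|s-\sigma|$. Since $\hat g_p(0)=0$ and $\hat g_p'$ is bounded, the derivative of the bracket in (7) is $O(|\log|s-\sigma||)$. The bracket is therefore a constant plus $O(|s-\sigma|\,|\log|s-\sigma||)$, which proves (8) for $j$.

For $s$ on the slit, set $\Gamma_j(s)=(G_j(s+i0)-G_j(s-i0))/(2\pi i)$ and take the jump of (7). The function $H_j$ drops out. By the residue theorem, the pole in (8) contributes $\hat g_p(s-\sigma)v_{j+p-1}$. The remainder in (8) is integrable, so for this part both paths can be collapsed onto the real axis. The result is (6).

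Since $\ell G_1$ has neither a pole nor a jump, $\ell v_1=0$ and $\ell\Gamma_1=0$. For $s_1>\sigma$ the proof is the same, with the opposite sign in the definition of $\Gamma_j$. ∎

**Mode Coupling Identities.** Let $\xi=\sum_\nu\xi_\nu$, $\xi_\nu=\Pi_\nu\xi$, range over the finite sums of real eigenfunctions on $K$. Consider polynomials in finitely many components $\xi_\nu$, and give $\xi_\nu$ the *weight* $\nu$. For $\omega\in\mathbb R$, let $Q_\omega$ be the derivation of this polynomial ring defined by

$$Q_\omega\xi_\nu=\sum_{\nu'+\nu''=\nu-\omega}\Pi_\nu(\xi_{\nu'}\xi_{\nu''}). \tag{9}$$

Let $\mathcal N$ be the smallest linear space that contains all the polynomials $\ell\xi_\nu$ and is invariant under $Q_\omega$ for all $\omega\notin E_f\cup\{0\}$. If (R3) holds on each component of $K$, then $Q_\omega=0$ for $\omega\in E_f$. In that case $\mathcal N$ is invariant for every $\omega\ne0$.

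**Theorem 1 (Mode coupling identities).**

*(a) If $\ell W(kt_s)=0$ for all large $k$, then $P(\psi)=0$ for every $P\in\mathcal N$.*

*(b) Let $W_1\ne W_2$ have the same $X$ and the same dominant mode $\psi$, and let $\eta$ be the dominant mode of $W_1-W_2$. If $\ell W_1(kt_s)=\ell W_2(kt_s)$ for all large $k$, then $DP(\psi)\eta=0$ for every $P\in\mathcal N$.*

*Proof.* It suffices to treat $P=Q_{\omega_{n-1}}\cdots Q_{\omega_1}\ell\xi_{\sigma_1}$ with $\omega_j\notin E_f\cup\{0\}$. Put $\sigma_{j+1}=\sigma_j-\omega_j$. The product rule gives

$$P(\xi)=\ell\,\Pi_{1,\sigma_1}B_1\Pi_{2,\sigma_2}B_2\cdots B_{n-1}\Pi_{n,\sigma_n}\xi^{\otimes n}. \tag{10}$$

In case (a), set $Y_j=W^{\otimes j}$, $v=\psi^{\otimes n}$ and $\sigma_*=n\mu$. In case (b), set
$$Y_j=W_1^{\otimes j}-W_2^{\otimes j},\qquad v=\tfrac{d}{d\theta}(\psi+\theta\eta)^{\otimes n}\big|_{\theta=0},\qquad\sigma_*=(n-1)\mu+\nu,$$
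where $\nu$ is the decay rate of $W_1-W_2$. It has to be shown that the operator in (10) annihilates $v$. This is trivial unless $\sigma_n=\sigma_*$, which is now assumed.

By (4) and Lemmas 2 and 3, there is $\epsilon>0$ such that, up to errors $O(e^{-(\sigma_n+\epsilon)t})$,
$$\dot Y_j=\mathcal A_jY_j+\sum_{p=2}^{n-j+1}g_pB_{j,p}Y_{j+p-1}\quad(j\le n),\qquad Y_n=e^{-\sigma_nt}v,\qquad\ell Y_1=0.$$
Fix a large $t_0>2R$ and put $F_j(s)=\int_{t_0}^\infty e^{st}Y_j(t)\,dt$ for $\operatorname{Re}s<0$. By (5),

$$F_j(s)=R_j(s)\Big[H_j(s)+\sum_{p=2}^{n-j+1}B_{j,p}\int_{-\infty}^s\hat g_p(s-u)F_{j+p-1}(u)\,du\Big]. \tag{11}$$

Here $H_j$ collects the initial value and the error term. The functions $H_j$, $\ell F_1$ and $F_n-v/(\sigma_n-s)$ are holomorphic for $\operatorname{Re}s<\sigma_n+\epsilon$.

Continue (11) along a monotone path to the left endpoint $s_1$ of a small disc about $\sigma_n$. The parts of the integrals up to $s_1$ are bounded and holomorphic in this disc, so (11) takes the form (7). Lemma 4 yields a null chain of length $n$ at $\sigma_n$ with last vector $v$.

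Now suppose that a null chain of length $k\ge2$ at $\sigma_k$ is given. Choose a small disc about $\sigma_{k-1}\ne\sigma_k$, and let $s_1$ be its real boundary point facing $\sigma_k$. Continue $\Gamma_1,\dots,\Gamma_{k-1}$ from $\sigma_k$ to $s_1$ along a monotone path through the upper half-plane. Then (6) takes the form (7), with
$$H_{k-1}(s)=\hat g_2(s-\sigma_k)B_{k-1}v_k,$$
and $\ell\Gamma_1=0$ persists under the continuation. Lemma 4 gives a null chain of length $k-1$ at $\sigma_{k-1}$ with last vector
$$\hat g_2(\omega_{k-1})\,\Pi_{k-1,\sigma_{k-1}}B_{k-1}v_k.$$
After $n-1$ steps the chain has length one, and its only vector is annihilated by $\ell$. Since all factors $\hat g_2(\omega_j)$ are nonzero, the theorem follows. ∎

The resonant couplings $Q_0$ are absent from Theorem 1. The Leibniz rule compensates for this. For two experiments, write $[u]=\int_\Omega u\,dm-\int_{\tilde\Omega}u\,d\tilde m$.

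**Lemma 5 (Moments).** *Let $K$ be the union of the domains of two experiments with the same $f$, both satisfying (R3). Let $\ell=c-\tilde c$, and let $\mathcal J$ be the ideal generated by $\mathcal N$. For all $n\ge1$ and $\sigma$, the part $M_{n,\sigma}$ of weight $\sigma$ of $[\xi^n]$ belongs to $\mathcal J$. In particular, $M_{2,2\nu}=[\xi_\nu^2]\in\mathcal J$.*

*Proof.* The ideal $\mathcal J$ is invariant under $Q_\omega$ for $\omega\ne0$. Since both sensors have mass one, $M_{1,0}=\ell\xi_0$. This polynomial divides every $M_{n,0}$. Also, $M_{1,\sigma}=0$ for $\sigma>0$.

For bounded $w\in H^1$, Parseval's identity for the Dirichlet form and the Leibniz rule give
$$\sum_\nu(\nu-\nu'-\nu'')\big[w\,\Pi_\nu(\xi_{\nu'}\xi_{\nu''})\big]=-2\big[w\rho\,\nabla\xi_{\nu'}\cdot\nabla\xi_{\nu''}\big].$$
Take for $w$ the products of $n-1$ components of $\xi$. It follows that $\sum_\omega\omega Q_\omega M_{n,\sigma+\omega}$ is the part of weight $\sigma$ of
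$$-2n\big[\xi^{n-1}\rho|\nabla\xi|^2\big]=2[\xi^n\mathcal A\xi].$$
By symmetry in the $n+1$ factors,
$$\sum_{\omega\ne0}\omega\,Q_\omega M_{n,\sigma+\omega}=-\frac{2\sigma}{n+1}M_{n+1,\sigma}.$$
The series converges pointwise in the finite-dimensional space of polynomials of degree $n+1$ and weight $\sigma$. The intersection of this space with $\mathcal J$ is closed, so induction on $n$ completes the proof. ∎

## V. Identification from One Sensor

For a regular system, the couplings can be applied one at a time, and they reach all modes.

**Lemma 6 (Generation of modes).** *Assume (R1) and (R2).*

*(a) Let $a,b\ge1$, $k\ge0$, $k\notin\{a,b\}$ and $\omega=\mu_k-\mu_a-\mu_b$. Then $\omega\ne0$, and $\mu_{k'}-\mu_{a'}-\mu_{b'}=\omega$ implies $k'=k$ and $\{a',b'\}=\{a,b\}$.*

*(b) Starting with any $i_1\ge1$, all nonnegative integers can be listed as $i_1,i_2,\dots$ such that, for each $n\ge2$, there are nonzero $a,b\in\{i_1,\dots,i_{n-1}\}$ with $\int\phi_a\phi_b\phi_{i_n}\,dm\ne0$.*

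*Proof.* (a) By (R1), $\omega$ has a unique integer representation in terms of $\mu_1,\mu_2,\dots$ Its negative coefficients sum to $-2$. Hence $a',b'\ge1$, and no cancellation occurs in $\mu_{k'}-\mu_{a'}-\mu_{b'}$. The triples therefore agree.

(b) Let $I$ be the set of indices reachable from $i_1$ in finitely many such steps. It contains $0$, since $\int\phi_{i_1}^2\,dm=1$. If $I$ were finite, the $\phi_i$, $i\in I$, would span a finite-dimensional algebra. This is impossible, because the powers of a nonconstant continuous function on a connected set are linearly independent. By (R2), each $a\in I$ brings all smaller indices into $I$. Thus $I$ contains every index. Concatenate the finite sequences leading to $0,1,2,\dots$ and delete repetitions. ∎

For one regular system, write $\xi=\sum_k\alpha_k\phi_k$ and start the list with the index $i_1$ of the dominant mode $\psi$. By Lemma 6(a), the derivation belonging to step $n$ is a nonzero multiple of $\alpha_a\alpha_b\,\partial/\partial\alpha_{i_n}$. Its exponential is a finite sum on each polynomial and acts by composition with a shear. Let $S_n$ be the map obtained by applying the shears of steps $2,\dots,n$ in this order. It has the following properties.

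**(S)** $P\circ S_n\in\mathcal N$ for all $P\in\mathcal N$. The map $S_n$ restricts to a polynomial automorphism of $\operatorname{span}(\phi_{i_1},\dots,\phi_{i_n})$, and all $n$ coordinates of $S_n(\psi)$ are nonzero.

**Theorem 2 (Cyclic free response).** *For every regular experiment and every $k_0$, the snapshots $x(kt_s)$, $k\ge k_0$, span a dense subspace of $C(\bar\Omega)$.*

*Proof.* Let $\ell$ annihilate the snapshots. Since $x/X\to1$, one has $\ell(1)=0$ and hence $\ell W(kt_s)=0$. Apply Theorem 1(a) to $P\circ S_n$, where $P=\ell(\phi_{i_n})\alpha_{i_n}\in\mathcal N$. By (S), $\ell(\phi_{i_n})=0$ for every $n$. Thus $\ell=0$. ∎

The next theorem is the main result.

**Theorem 3 (Identification from one sensor).** *Let two experiments have the same data (3), and let the first be regular. Then $f=\tilde f$, and the following statements hold.*

*(a) Suppose that the second experiment satisfies (R3), which is automatic for constant $h$. Then there is a continuous surjection $\Phi$ from the closure of $\tilde\Omega$ onto $\bar\Omega$ such that*
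$$e^{t\tilde{\mathcal A}}(u\circ\Phi)=(e^{t\mathcal A}u)\circ\Phi\quad(u\in C(\bar\Omega)),\qquad\Phi_*\tilde m=m,\qquad\Phi_*\tilde c=c.$$

*(b) Suppose that the second experiment is regular. Then $\Phi$ is a homeomorphism, $\tilde d=d$ and $\tilde x_0=x_0\circ\Phi$. In $\tilde\Omega$ the map $\Phi$ is smooth, with*
$$D\Phi\,D\Phi^\top=\lambda^2I,\qquad\rho\circ\Phi=\lambda^2\tilde\rho$$
*for a positive function $\lambda$. If $d\ne2$, then $\lambda$ is constant and $\Phi$ is a similarity.*

*Proof.* Lemma 3 gives $X=\tilde X$ and $f=\tilde f$. On the union $K$, put $\ell=c-\tilde c$, so that $\ell W(kt_s)=0$ for $k\ge k_0$. Let $Z$ be the set of finite real sums $\xi$ at which $\mathcal J$ vanishes. It is invariant under multiplication by real numbers, and its intersections with finite-dimensional subspaces are closed.

Theorem 1(a) gives $\psi\in Z$, and Lemma 5 gives $[\psi^2]=0$. Hence $\psi$ is nonzero on both domains. A multiple of it has the form $\psi_{i_1}=(\phi_{i_1},\chi_{i_1})$ with $i_1\ge1$.

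*Step 1: Shears preserve $Z$.* Let $\xi\in Z$, and let $a,b,k,\omega$ be as in Lemma 6(a). Define the real formal power series
$$\xi_\nu(\theta)=\sum_{r\ge0}\frac{\theta^r}{r!}(Q_\omega^r\xi_\nu)(\xi).$$
Since $Q_\omega$ is a derivation that preserves $\mathcal J$, these series solve the differential equations with right-hand side (9), and all polynomials in $\mathcal J$ vanish on them. In particular, $[\xi_\nu(\theta)^2]=0$.

If $\nu$ is none of the $\mu_i$, then $\xi_\nu(\theta)$ vanishes on $\Omega$. Its squared norm on $\tilde\Omega$ is then zero, and inspection of the lowest coefficient shows that $\xi_\nu(\theta)=0$. Only the weights $\mu_i$ remain. By Lemma 6(a), only the component of weight $\mu_k$ varies, and it is affine in $\theta$. Consequently,

$$\xi+\theta\,\Pi_{\mu_k}(\xi_{\mu_a}\xi_{\mu_b})\in Z\qquad\text{for all }\theta\in\mathbb R. \tag{12}$$

*Step 2: $Z$ contains the graph of a linear map.* Suppose that $Z$ contains the span of eigenfunctions $\psi_i=(\phi_i,\chi_i)$, $i\in\{i_1,\dots,i_{n-1}\}$. With $k=i_n$ and $a,b$ from Lemma 6(b), define
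$$\psi_k=(\phi_k,\chi_k)=\frac{\Pi_{\mu_k}(\psi_a\psi_b)}{\int\phi_a\phi_b\phi_k\,dm}.$$
By (12), $Z$ contains every element of the enlarged span whose coefficients of $\psi_a$ and $\psi_b$ are nonzero. By closedness it contains the whole span. Induction yields a linear map $U:\phi_i\mapsto\chi_i$ with $\tilde{\mathcal A}\chi_i=-\mu_i\chi_i$ and $(u,Uu)\in Z$ for all finite sums $u$.

*Step 3: $U$ is a composition operator.* Lemma 5 gives

$$\int u^n\,dm=\int(Uu)^n\,d\tilde m,\qquad n\ge1. \tag{13}$$

Letting $n\to\infty$ through even values shows that $U$ preserves the supremum norm. It thus extends to an isometry on $C(\bar\Omega)$ that still satisfies (13). By polarization, $U$ preserves the integrals of all products. Expanding the squares gives
$$\int(U1-1)^2\,d\tilde m=0,\qquad\int\big(U(uv)-Uu\,Uv\big)^2\,d\tilde m=0.$$
So $U$ is an injective unital algebra homomorphism. By Gelfand duality, $Uu=u\circ\Phi$ for a continuous surjection $\Phi$. The identities in (a) hold on each $\phi_i$, the last one because $\ell\psi_i=0$. They extend by density, which proves (a).

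*Step 4: Geometry.* Now let both experiments be regular. Applying (a) in both directions shows that their simple spectra coincide. The $\chi_i$ are therefore a complete system of eigenfunctions. Hence $U$ is onto and $\Phi$ is a homeomorphism. Invariance of domain gives $\tilde d=d$ and $\Phi(\tilde\Omega)=\Omega$.

The rest of this step is the usual rigidity argument for intertwined diffusions (cf. [19]). For $u\in C_c^\infty(\Omega)$, part (a) gives $\Delta(u\circ\Phi)=\tilde\rho^{-1}(\rho\Delta u)\circ\Phi$ in the sense of distributions. Choosing $u=z_i$ locally shows that $\Phi$ is harmonic, and hence smooth. Choosing $u=z_iz_j$ locally gives the two equations in (b). Since $\Phi_*\tilde m=m$, the function $\lambda^d\tilde\rho/(\rho\circ\Phi)=\lambda^{d-2}$ is constant. For $d\ne2$, the map $\Phi/\lambda$ is thus a local Euclidean isometry of a connected open set, and hence a rigid motion.

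*Step 5: Initial state.* Identify the two systems by $\Phi$, and work on $K=\bar\Omega$ with $\ell=c$. By the construction of $U$, the two solutions have the same dominant mode $\psi$. Suppose that they differ. The dominant mode $\eta$ of their difference is then a nonzero multiple of some $\phi_{i_n}$.

The space $\mathcal N$ contains $\alpha_0$ and $Q_{-2\mu_l}\alpha_0=\alpha_l^2$ for all $l\ge1$. Apply Theorem 1(b) to the compositions of these polynomials with $S_n$. Since the coordinates of $S_n(\psi)$ are nonzero, every coordinate of $DS_n(\psi)\eta$ vanishes. This contradicts the invertibility of $S_n$ in (S). Hence $\tilde x_0=x_0\circ\Phi$. ∎

*Remark 1.* The changes of coordinates in (b) preserve both regularity and the data, so they cannot be excluded. In (a), $\Phi$ need not be injective. For example, the experiment can be extended to $\Omega\times(0,1)$ without dependence on the last variable. ◁

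## VI. Genericity of Regular Systems

Generic rational independence of eigenvalues is known for Dirichlet domains [20] and for Riemannian metrics [21]. The proof below uses analytic paths as in [20] and the codimension argument of [22].

**Theorem 4 (Generic regularity).** *For every $\Omega$ and every $f$ of the form (2), conditions (R1)–(R3) hold for a residual set of positive $\rho\in C(\bar\Omega)$.*

*Proof.* For fixed indices and $\omega\in E_f$, the equation $\mu_k-\mu_a-\mu_b=\omega$ defines a closed set. Scaling $\rho$ shows that this set has empty interior. This settles (R3).

Put $w=1/\rho$, and normalize the solutions of $-\Delta\phi=\mu w\phi$ in $L_2(w\,dz)$. Let $\mathcal U_N$ be the open set of weights for which $\mu_1,\dots,\mu_N$ are simple. On it, consider the functions
$$G=\sum_{i=1}^Nn_i\mu_i\quad(n_i\in\mathbb Z,\ n_N\ne0)\qquad\text{and}\qquad G=\Big(\int\phi_N^2\phi_kw\,dz\Big)^2\quad(1\le k<N).$$
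They are analytic, because the domain of $w^{-1}\Delta$ in $C(\bar\Omega)$ does not depend on $w$ [23, Ch. VII]. It suffices to prove that each of the countably many open sets $\{G\ne0\}$ is dense.

*Step 1: Reduction to one example.* Near a weight with a multiple eigenvalue $\mu$, the perturbed cluster is the spectrum of an analytic symmetric matrix $M(w)$. Its derivative in the direction $\delta w$ has the entries $-\mu\int\delta w\,\phi_a\phi_b\,dz$. If the cluster does not split, then $M_{aa}=M_{bb}$ and $M_{ab}=0$ for $a\ne b$.

These two equations have independent differentials. Indeed, a nontrivial combination of $\phi_a^2-\phi_b^2$ and $\phi_a\phi_b$ is a product of two nonzero eigenfunctions. By unique continuation it does not vanish identically. By separability, the complement of $\mathcal U_N$ is therefore covered by countably many submanifolds $\mathcal Y$ of codimension two. In particular, $\mathcal U_N$ is dense.

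Suppose that $w_0\in\mathcal U_N$ and $G(w_0)\ne0$. The map $(w,\theta)\mapsto w_0+\theta(w-w_0)$ on $\mathcal Y\times(0,\infty)$ is Fredholm of index $-1$, so its image is meagre [24]. For a residual set of weights $w_1$, the segment $[w_0,w_1]$ thus lies in $\mathcal U_N$. On it $G$ has only finitely many zeros, and density follows. It remains to construct $w_0$.

*Step 2: The case $d=1$.* Take as weight a sum of $N$ point masses. The eigenvalue problem then has $N$ simple eigenvalues $\mu_0,\dots,\mu_{N-1}$ and piecewise linear eigenfunctions. Add a mass $\epsilon$ at a new point $z_0$, with $\phi_k(z_0)\ne0$ if $G$ is of the second type.

As $\epsilon\to0$, the first $N$ eigenpairs converge. Completeness gives
$$\epsilon\phi_N(z_0)^2=1-\epsilon\sum_{i<N}\phi_i(z_0)^2\to1.$$
Hence $\mu_N\to\infty$, and the integral of $\phi_N^2\phi_k$ against the weight tends to $\phi_k(z_0)$. So $G\ne0$ for small $\epsilon$. Since $H^1$ embeds compactly in $C(\bar\Omega)$, this persists under weak approximation by positive continuous weights.

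*Step 3: The case $d\ge2$.* Fix $w\in\mathcal U_N$, a point $z_0\in\Omega$ and $\mu_*\in(\mu_{N-1},\mu_N)$. For the first type of $G$, require $\sum_{i<N}n_i\mu_i+n_N\mu_*\ne0$. For the second, require $\phi_k(z_0)>0$.

Let $w_r=w+\theta_r$, where $\theta_r\ge0$ is continuous and supported in the ball of radius $r$ about $z_0$. Choose its amplitude such that $\mu_N(w_r)=\mu_*$. This is possible because $\mu_N$ tends to zero as the amplitude grows. All limits below are taken along subsequences $r\to0$. The key observation is:

$(\ast)$ There are no $v_r\rightharpoonup0$ in $H^1$ with $\liminf\int w_rv_r^2>0$ and $\limsup\big(\int|\nabla v_r|^2\big/\int w_rv_r^2\big)<\mu_*$.

Indeed, a point has zero capacity, so $\phi_0,\dots,\phi_{N-1}$ can be approximated in $H^1$ by functions vanishing near $z_0$. These are asymptotically orthogonal to $v_r$ for both quadratic forms. The min–max principle would then give $\mu_N(w_r)<\mu_*$.

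Applying $(\ast)$ to cutoffs that equal one on the support of $\theta_r$ and tend to zero in $H^1$ shows that $\int\theta_r\to0$.

Let $u_{i,r}$, $i\le N$, be any orthonormal eigenfunctions for $w_r$. Pass to weak limits $u_i$ in $H^1$, with eigenvalues tending to $\nu_i\le\mu_i$. Testing with functions that vanish near $z_0$ shows that $u_i$ solves the eigenvalue equation for $w$ and $\nu_i$. In particular, $u_i$ is bounded, and $u_N=0$ because $\mu_*$ is not an eigenvalue for $w$.

For $i<N$, put $v_r=u_{i,r}-u_i$ and $e=1-\int wu_i^2$. Then $\int w_rv_r^2\to e$ and $\int|\nabla v_r|^2\to\nu_ie$, so $(\ast)$ forces $e=0$. Thus $u_0,\dots,u_{N-1}$ are orthonormal, which implies $\nu_i=\mu_i$ and $u_i=\pm\phi_i$. This settles the first type of $G$.

For the second type, choose signs such that $u_k=\phi_k$. By elliptic regularity [17], $u_{k,r}\to\phi_k$ locally uniformly on $\bar\Omega\setminus\{z_0\}$. Choose a closed ball $B\subset\Omega$ about $z_0$ on which $\phi_k\ge2\delta>0$. The negative part of $u_{k,r}$ in $B$ has support shrinking to $z_0$. If it is nonzero, its Rayleigh quotient is $\mu_k(w_r)$, and after normalization it contradicts $(\ast)$.

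Hence $u_{k,r}$ is nonnegative and superharmonic in $B$ for small $r$, and so $u_{k,r}\ge\delta$ there. Outside $B$ it is uniformly bounded. Since $u_N=0$, the probability measures $w_ru_{N,r}^2\,dz$ concentrate at $z_0$. Consequently,
$$\liminf\int u_{N,r}^2u_{k,r}w_r\,dz\ge\delta.$$

These conclusions hold for every choice of $u_{N,r}$. For fixed small $r$ they therefore persist under small perturbations of $w_r$, which can be taken in the dense set $\mathcal U_N$. This provides $w_0$. ∎

## VII. Example

**System and Data.** Let $f(x)=-\kappa x^2(1-x)$ with $\kappa>0$, and let $\rho$ belong to the residual set of Theorem 4. The equilibrium $x=1$ is unstable, since its linearization has the eigenvalues $\lambda_i=\kappa-\mu_i$. Take any nonconstant initial state with $0<x_0<1$ and any sensor. Although the response decays to zero, Theorem 3 shows that its late samples determine the system among all regular systems. Because $f$ is analytic, this includes the dynamics near $x=1$.

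**Koopman Eigenstructure Assignment.** For boundary inputs $\partial_nx=\sum_j\gamma_j(z)u_j(t)$, the eigenfunctionals $\varphi_i=\int(x-1)\phi_i\,dm$ of the linearization satisfy
$$\dot\varphi_i=\lambda_i\varphi_i+\sum_jb_{ij}u_j,\qquad b_{ij}=\Big(\int_\Omega\frac{dz}\rho\Big)^{-1}\int_{\partial\Omega}\gamma_j\phi_i\,dS.$$
Once the actuator profiles $\gamma_j$ are located on the identified domain, the data determine every $\lambda_i$, $\varphi_i$ and $b_{ij}$. These are the quantities that enter the parametric feedback of [1, Th. 2].

**Comparison with a Linear Reaction.** For $f(x)=-\kappa x$ and $x_0=1+\epsilon\phi_1$, the snapshots span a two-dimensional space, and the output is
$$e^{-\kappa t}\big(1+\epsilon c(\phi_1)e^{-\mu_1t}\big).$$
For small $\epsilon$, the same signal can be produced on any other domain by scaling its diffusivity to match $\mu_1$. Scaling preserves (R1) and (R2). Theorems 2 and 3 thus fail for linear reactions.

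## VIII. Concluding Remarks

For regular systems with reaction order greater than one, a single sampled scalar free response determines the model and its complete modal structure. Three questions are left open. The first is the reconstruction from finitely many noisy samples, which must be expected to be severely ill-conditioned, since the proof uses analytic continuation. The second concerns resonant spectra, such as that of an interval with constant diffusivity, where Theorem 1 holds but Lemma 6 does not apply. The third concerns trajectories that converge to a hyperbolic equilibrium, where the algebraic decay that creates the branch points is absent.
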